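# SOLUTION SETS OF VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS IN NONSEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid extragradient methods approximate a point of $F(T)\cap VI(C,A)$, where $T$ is relatively nonexpansive, $A$ is monotone and Lipschitz, and the space $E$ is 2-uniformly convex and uniformly smooth. We ask whether such a set is always the solution set of a single monotone Lipschitz variational inequality. If the density of $E$ is at least the continuum, we prove that this holds exactly when $E$ is isomorphic to a Hilbert space. For $E=\ell_p(\omega_1)$, $1<p<2$, the answer is independent of ZFC. We also study sets of minimizers of convex functionals with Lipschitz gradient. In a reflexive space of density at least the continuum, every nonempty closed convex set has this form if and only if the space has an equivalent 2-uniformly smooth norm. Under the proper forcing axiom, every such set has this form in each uniformly smooth space of density $\aleph_1$. Finally, we construct in ZFC an inverse strongly monotone map on $\ell_p(\omega_2)$, $1<p<2$, whose set of zeros is nonempty and does not have this form.

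*2020 Mathematics Subject Classification.* 47H05, 47J20, 46B26, 46B03, 03E35.

*Key words and phrases.* Variational inequality, relatively nonexpansive map, set of minimizers, uniformly smooth renorming, proper forcing axiom, club guessing.

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $\operatorname{dens}E$ is the least cardinality of a dense subset of $E$. Let $C\subset E$ be nonempty, closed, and convex. Recall that $A:C\to E^*$ is

* *monotone* if $\langle x-y,Ax-Ay\rangle\ge 0$ for $x,y\in C$;
* *$\theta$-Hölder* if $\|Ax-Ay\|\le L\|x-y\|^\theta$ for some $L$ and all $x,y\in C$, and *Lipschitz* if this holds with $\theta=1$;
* *inverse strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for some $\alpha>0$ and all $x,y\in C$.

We write
$$VI(C,A)=\{u\in C:\langle v-u,Au\rangle\ge0\ \ \forall\, v\in C\}.$$
In particular, $VI(E,A)=A^{-1}0$.

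When $E$ is smooth, let $J$ be its normalized duality map and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A map $T:C\to C$ with nonempty fixed point set $F(T)$ is *relatively nonexpansive* if $\phi(u,Tx)\le\phi(u,x)$ for $u\in F(T)$ and $x\in C$, and $F(T)$ contains the limit of every weakly convergent sequence $\{x_n\}$ in $C$ with $x_n-Tx_n\to0$.

Nadezhkina and Takahashi [21] approximated common solutions of a variational inequality and a fixed point problem in Hilbert space. Liu and Kong [18] carried the method to Banach spaces. Ezea and Agbo [10] gave a recursion with one shrinking set, under the following hypotheses.

> **(H)** $E$ is 2-uniformly convex and uniformly smooth, $A:C\to E^*$ is monotone and Lipschitz, $T:C\to C$ is relatively nonexpansive, and $W:=F(T)\cap VI(C,A)\neq\emptyset$.

They treat countably many maps $T_i$ by merging them into one, with a lemma of Nilsrakoo and Saejung [22]. Their applications include zeros of inverse strongly monotone maps and minimizers of convex functionals with Lipschitz gradient. It is natural to ask whether the merging can go one step further.

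(P1) Under (H), is there a monotone Lipschitz map $B:C\to E^*$ with $VI(C,B)=F(T)\cap VI(C,A)$?

Call a nonempty set $W\subset E$ a *minimizer set* if $W=\arg\min f$ for some convex Fréchet differentiable $f:E\to\mathbb R$ with Lipschitz gradient. Such a gradient is inverse strongly monotone, by the theorem of Baillon and Haddad [6]. The two applications just mentioned lead to two further problems.

(P2) In which spaces is every nonempty closed convex set a minimizer set?

(P3) If an inverse strongly monotone map $B:E\to E^*$ has a zero, is $B^{-1}0$ a minimizer set?

The closest earlier result is the following.

**Theorem** (Azagra and Ferrera [4]). *Every nonempty closed convex subset of a separable Banach space is the zero set of a nonnegative convex function of class $C^\infty$.*

Its proof writes the set as a countable intersection of half-spaces, and the same idea gives a Lipschitz gradient. Such intersections in general spaces, and their relation to uncountable biorthogonal systems, were studied by Borwein and Vanderwerff [9]. Hájek [13] showed that, for uncountable $\Gamma$, no $C^2$ function on $c_0(\Gamma)$ has exactly one minimizer. In a 2-uniformly smooth space of any density, the squared distance function shows that every nonempty closed convex set is a minimizer set. These results leave out the nonseparable spaces $\ell_p$ and $L_p$ with $1<p<2$, which are the model spaces for (H).

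Let $\mathfrak c=2^{\aleph_0}$, and let $\operatorname{non}(\mathcal M)$ be the least cardinality of a nonmeager subset of $\mathbb N^{\mathbb N}$. Then $\aleph_1\le\operatorname{non}(\mathcal M)\le\mathfrak c$.

**Remark 1.1.** Our theorems compare with the results above as follows.

1. For reflexive $E$ with $\operatorname{dens}E\ge\operatorname{non}(\mathcal M)$, the existence of an equivalent 2-uniformly smooth norm is *necessary* as well as sufficient in (P2) (Corollary 3.3). At these densities, (P1) has a positive answer for all data only in spaces isomorphic to Hilbert spaces (Theorem 5.1). We know of no earlier reflexive counterexample for either problem.
2. Under a fragment of the proper forcing axiom, every nonempty closed convex set in a uniformly smooth space of density $\aleph_1$ is a minimizer set (Theorem 4.3). Hence (P1) is undecidable for $\ell_p(\omega_1)$, $1<p<2$ (Corollary 5.2).
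3. Problem (P3) has a negative answer in $\ell_p(\omega_2)$, $1<p<2$, whatever the size of $\mathfrak c$ (Theorem 5.4). Thus no consistent axiom extends Theorem 4.3 to density $\aleph_2$.

In the positive results, $B$ is built from $W$. They describe the possible solution sets and do not provide an algorithm.

## 2. Preliminaries

**Definition 2.1.** Let $\delta_E$ and $\rho_E$ be the moduli of convexity and smoothness of $E$, so that
$$\rho_E(\tau)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|=\tau\right\}.$$
The space $E$ is *2-uniformly convex* if $\delta_E(\epsilon)\ge c\epsilon^2$ for some $c>0$. For $1<s\le2$, it is *$s$-uniformly smooth* if $\rho_E(\tau)\le c\tau^s$ for some $c$. We denote by $\mathsf t_s(E)$ and $\mathsf m_s(E)$ the least constants in
$$\mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|\le\mathsf t_s(E)\Big(\sum_i\|v_i\|^s\Big)^{1/s},\qquad \mathbb E\Big\|\sum_id_i\Big\|^s\le\mathsf m_s(E)^s\sum_i\mathbb E\|d_i\|^s .$$
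Here the sums are finite, $v_i\in E$, the $\varepsilon_i$ are independent uniform signs, and $(d_i)$ is an $E$-valued martingale difference sequence on a finite probability space. The space has *type $s$* if $\mathsf t_s(E)<\infty$.

**Lemma 2.2** (Pisier [23]). *A Banach space $E$ has an equivalent $s$-uniformly smooth norm if and only if $\mathsf m_s(E)<\infty$. If $\rho_E(\tau)\le c\tau^s$, there is $K$, depending only on $c$ and $s$, such that $\mathsf m_s(E)\le K$ and*
$$\|x+h\|^s+\|x-h\|^s\le2\|x\|^s+K\|h\|^s,\qquad x,h\in E. \tag{2.1}$$

**Lemma 2.3.** *Let $W$ be a nonempty closed convex subset of an $s$-uniformly smooth space. Then $f=\operatorname{dist}(\cdot,W)^s$ is convex and Fréchet differentiable, and $\nabla f$ is $(s-1)$-Hölder.*

*Proof.* The function $f$ is convex and continuous. Replace $x$ by $x-w$ in (2.1) and take the infimum over $w\in W$. This gives $f(x+h)+f(x-h)\le2f(x)+K\|h\|^s$. For a continuous convex function, this inequality implies the conclusion [5, Propositions 2.2 and 4.5]. □

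**Lemma 2.4** (Lindenstrauss; see [11, Chapter 13]). *Let $X$ be a reflexive space of uncountable density $\kappa$.*

(a) *There is a biorthogonal system $(x_i,e_i)$ in $X\times X^*$ such that the $x_i$ span a dense subspace of $X$ and the $e_i$ span a dense subspace of $X^*$.*

(b) *There are projections $P_\xi$, $\xi\le\kappa$, of norm at most one, with $P_0=0$, $P_\kappa=\mathrm{Id}$, and $P_\xi P_\eta=P_{\min\{\xi,\eta\}}$, such that $\operatorname{dens}P_\xi X<\kappa$ for $\xi<\kappa$ and $\xi\mapsto P_\xi a$ is norm continuous for each $a\in X$.*

**Lemma 2.5** (Gurarii–Gurarii and James; see [14]). *If $X$ is uniformly convex, there are $r\in(1,2]$ and $K$ such that*
$$\Big\|\sum_iv_i\Big\|\le K\Big(\sum_i\|v_i\|^r\Big)^{1/r} \tag{2.2}$$
*for every finite monotone basic sequence in $X$. In particular, (2.2) holds when $v_i\in(P_{\xi_i}-P_{\xi_{i-1}})X$ and $\xi_0<\xi_1<\dots<\xi_n$.*

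**Lemma 2.6** (Blum and Oettli [8]). *Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Psi:\mathcal K\times\mathcal K\to\mathbb R$ satisfy $\Psi(a,a)=0$ and $\Psi(a,b)+\Psi(b,a)\le0$. Suppose that $\Psi(a,\cdot)$ is convex and lower semicontinuous and that $\Psi(\cdot,b)$ is upper semicontinuous on segments. Then some $a\in\mathcal K$ satisfies $\Psi(a,b)\ge0$ for all $b\in\mathcal K$.*

We also need three tools from set theory.

**Lemma 2.7.** *Let $D_1,D_2,\dots$ be countably infinite sets. There is $\Gamma\subset\prod_kD_k$ of cardinality $\operatorname{non}(\mathcal M)$ with the following property. Whenever $\Gamma=\bigcup_{n\in\mathbb N}\Gamma_n$, there is $n$ such that $\{\sigma(k):\sigma\in\Gamma_n\}=D_k$ for all large $k$.*

*Proof.* Give each $D_k$ the discrete topology, and take $\Gamma$ nonmeager and of least cardinality. Some $\Gamma_n$ is dense in a nonempty basic open set. Such a set restricts only finitely many coordinates. □

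**Lemma 2.8** (Shelah's club guessing theorem; see [1, Section 2]). *There is a family of $\aleph_2$ subsets of $\omega_2$, each of order type $\omega$, such that every closed unbounded subset of $\omega_2$ includes a member of the family.*

A partial order $\mathbb P$ is *proper* if the following holds for large regular $\chi$ and all countable $\mathcal N\prec H(\chi)$ containing some fixed parameters. Every condition in $\mathbb P\cap\mathcal N$ has an extension $\pi$ such that, for each dense $\mathcal D\in\mathcal N$, every extension of $\pi$ is compatible with a member of $\mathcal D\cap\mathcal N$. Partial orders with the countable chain condition are proper.

The axiom $\mathrm{PFA}(\aleph_1)$ states that, in a proper partial order of cardinality at most $\aleph_1$, any $\aleph_1$ dense sets are met by one filter. It follows from the proper forcing axiom. If ZFC is consistent, then so is $\mathrm{ZFC}+\mathrm{PFA}(\aleph_1)+\mathfrak c=\aleph_2$; see [24] and [3].

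## 3. Main Results

A nonzero value of a monotone map just outside a face of its zero set gives a lower bound at many other points.

**Lemma 3.1.** *Let $(x_\sigma,a_\sigma)_{\sigma\in\Gamma}$ be a biorthogonal system in $E\times E^*$ with $\|a_\sigma\|\le5$, and let*
$$W=\{x\in E:\langle x,a_\sigma\rangle\le1\ \ \forall\,\sigma\in\Gamma\}. \tag{3.1}$$
*Let $B:E\to E^*$ be monotone with $B^{-1}0=W$. Then there are numbers $c_\sigma>0$ such that $\langle 6y,B(6y)\rangle\ge c_\sigma$ whenever*
$$\sup_{\tau\in\Gamma}|\langle y,a_\tau\rangle|\le1\quad\text{and}\quad\langle y,a_\sigma\rangle\ge\tfrac12. \tag{3.2}$$
*If $B=\nabla f$, where $f$ is convex and $\min f=0$, then (3.2) also implies $f(12y)\ge c_\sigma$.*

*Proof.* Monotonicity gives $\langle w,Bx\rangle\le\langle x,Bx\rangle$ for $w\in W$ and $x\in E$. Since $W$ contains the ball of radius $1/5$ about $0$,
$$\|Bx\|\le5\langle x,Bx\rangle,\qquad x\in E. \tag{3.3}$$
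The point $z=\frac54x_\sigma$ is not in $W$. Hence $Bz\ne0$, and $\gamma:=\langle x_\sigma,Bz\rangle>0$ by (3.3).

Let $y$ satisfy (3.2). Then $\frac32x_\sigma-y\in W$, so $\frac32\gamma-\langle y,Bz\rangle\le\frac54\gamma$. That is, $\langle y,Bz\rangle\ge\gamma/4$. For $x=6y$, monotonicity and (3.3) yield
$$\frac\gamma4\le\langle x-z,Bz\rangle\le\langle x-z,Bx\rangle\le(1+5\|z\|)\langle x,Bx\rangle .$$
Take $c_\sigma=\gamma/(4+20\|z\|)$. The last assertion follows from $f(2x)\ge f(x)+\langle x,\nabla f(x)\rangle$. □

We have no control over the numbers $c_\sigma$. We shall therefore use so many constraints that those sharing a common lower bound still norm a sequence of badly behaved subspaces.

**Theorem 3.2.** *Let $E$ be reflexive with $\operatorname{dens}E\ge\operatorname{non}(\mathcal M)$, and let $1<s\le2$.*

(a) *If $E$ does not have type $s$, there is a closed convex set with nonempty interior that is not $B^{-1}0$ for any monotone map $B:E\to E^*$ which is $(s-1)$-Hölder on bounded sets.*

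(b) *If $E$ has no equivalent $s$-uniformly smooth norm, there is a closed convex set with nonempty interior that is not $\arg\min f$ for any convex Fréchet differentiable $f:E\to\mathbb R$ whose gradient is $(s-1)$-Hölder on bounded sets.*

*Proof.* Write $\mathsf c=\mathsf t_s$ in case (a) and $\mathsf c=\mathsf m_s$ in case (b). Thus $\mathsf c(E)=\infty$. We proceed in five steps.

**Step 1:** *A sequence of subspaces.*

Every closed subspace of finite codimension also has $\mathsf c=\infty$. It therefore contains finite-dimensional subspaces with arbitrarily large $\mathsf c$. We use Mazur's construction to choose finite-dimensional subspaces $F_m$ with $\mathsf c(F_m)\ge m$.

Given $F_1,\dots,F_m$, take a finite set $H_m$ of norm-one functionals such that $\max_{h\in H_m}\langle y,h\rangle\ge\|y\|/2$ on $F_1+\dots+F_m$. Choose $F_{m+1}$ in the common kernel of $H_1\cup\dots\cup H_m$. For $y_j\in F_j$ and $m\le n$, we then have
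$$\Big\|\sum_{j\le m}y_j\Big\|\le2\Big\|\sum_{j\le n}y_j\Big\|,\qquad\text{hence}\qquad\|y_m\|\le4\Big\|\sum_{j\le n}y_j\Big\|.$$
So every norm-one functional on $F_m$ has an extension to $E$ of norm at most $4$ that vanishes on all the other $F_j$. Let $G_m$ be a finite set of such extensions with
$$\max_{g\in G_m}\langle y,g\rangle\ge\tfrac12\|y\|,\qquad y\in F_m. \tag{3.4}$$

**Step 2:** *The set $W$.*

Partition $\mathbb N$ into infinite sets $I_1,I_2,\dots$, and put $D_k=\bigcup_{m\in I_k}G_m$. Let $\Gamma\subset\prod_kD_k$ be given by Lemma 2.7.

Take the system $(x_i,e_i)$ of Lemma 2.4(a), scaled so that $\|e_i\|=1$. It has at least $\operatorname{dens}E$ members. Each element of $E$ is annihilated by all but countably many $e_i$, and each element of $E^*$ annihilates all but countably many $x_i$. After discarding countably many indices, we can therefore select a subsystem $(x_\sigma,e_\sigma)_{\sigma\in\Gamma}$ such that every $e_\sigma$ vanishes on every $F_m$, and every member of $\bigcup_mG_m$ vanishes at every $x_\sigma$. Put
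$$a_\sigma=e_\sigma+\sum_{k=1}^\infty2^{-k}\sigma(k).$$
Then $(x_\sigma,a_\sigma)$ is biorthogonal and $\|a_\sigma\|\le5$. Define $W$ by (3.1).

**Step 3:** *If $B$ is monotone and $B^{-1}0=W$, there are $n,k\in\mathbb N$ such that, with $R=6\cdot2^k$,*
$$\langle x,Bx\rangle\ge\frac1n\qquad\text{for } m\in I_k,\ x\in F_m,\ \|x\|=R. \tag{3.5}$$

Let $c_\sigma$ be as in Lemma 3.1, and put $\Gamma_n=\{\sigma:c_\sigma\ge1/n\}$. Choose $n$ and $k$ with $\{\sigma(k):\sigma\in\Gamma_n\}=D_k$. Let $m\in I_k$, $y\in F_m$, and $\|y\|=2^k$. For every $\tau\in\Gamma$,
$$\langle y,a_\tau\rangle=2^{-k}\langle y,\tau(k)\rangle\in[-1,1].$$
By (3.4), some $\sigma\in\Gamma_n$ has $\langle y,a_\sigma\rangle\ge1/2$. Lemma 3.1 now gives (3.5). If $B=\nabla f$ and $\min f=0$, it also gives
$$f(x)\ge\frac1n\qquad\text{for } m\in I_k,\ x\in F_m,\ \|x\|=2R. \tag{3.6}$$

**Step 4:** *Proof of (a).*

Suppose that $B$ is also $(s-1)$-Hölder on bounded sets. Put $\tilde Bx=Bx$ for $\|x\|\le R$, and $\tilde Bx=B(Rx/\|x\|)$ otherwise. The radial retraction is 2-Lipschitz, so $\tilde B$ is $(s-1)$-Hölder on $E$, say with constant $L$. By (3.3) and (3.5),
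$$\langle x,\tilde Bx\rangle\ge\frac1n\Big(\frac{\|x\|}R-1\Big),\qquad x\in F_m,\ m\in I_k .$$
Let $v_i\in F_m$ satisfy $\sum_i\|v_i\|^s=1$, and put $S=\sum_i\varepsilon_iv_i$. Since $S-\varepsilon_iv_i$ is independent of $\varepsilon_i$,
$$\frac1n\Big(\frac{\mathbb E\|S\|}R-1\Big)\le\mathbb E\langle S,\tilde BS\rangle=\sum_i\mathbb E\big\langle\varepsilon_iv_i,\tilde BS-\tilde B(S-\varepsilon_iv_i)\big\rangle\le L .$$
Thus $m\le\mathsf t_s(F_m)\le R(nL+1)$ for all $m$ in the infinite set $I_k$, a contradiction.

**Step 5:** *Proof of (b).*

Suppose that $W=\arg\min f$ with $f$ as in (b), and normalize $\min f=0$. We pass from $f$ to a norm by the usual level set argument (compare [12]).

Put $h(x)=n(f(x)+f(-x))$ and fix $m\in I_k$. Let $|\cdot|$ be the norm on $F_m$ with unit ball $U=\{x\in F_m:h(x)\le1\}$. The function $h$ vanishes on the ball of radius $1/5$. Together with (3.6), this gives
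$$\frac{\|x\|}{2R}\le|x|\le5\|x\|,\qquad x\in F_m. \tag{3.7}$$
Since $\nabla h$ is Hölder on the ball of radius $4R$, there is $L$, independent of $m$, such that
$$h(y+v)\le h(y)+\langle v,\nabla h(y)\rangle+L|v|^s,\qquad y,v\in U. \tag{3.8}$$

Let $|y|=1$. Then $h(y)=1$, and convexity gives $\langle y,\nabla h(y)\rangle\ge1$. Convexity also shows that the functional $\ell=\nabla h(y)/\langle y,\nabla h(y)\rangle$ is at most $1$ on $U$. For $|v|\le1/4$, put
$$t=\langle v,\ell\rangle,\qquad v'=\frac{v-ty}{1+t}.$$
Then $-|v|\le t\le|v|$, $|v'|\le3|v|$, and $\langle v',\ell\rangle=0$. By (3.8), $h(y+v')\le1+L|v'|^s$. As $h$ is convex and $h(0)=0$, it follows that $|y+v'|\le1+L|v'|^s$. Therefore
$$|y+v|=(1+t)\,|y+v'|\le1+\langle v,\ell\rangle+18L|v|^s .$$
Add the same inequality for $-v$. The modulus of smoothness of $|\cdot|$ is then at most $18L\tau^s$ for $\tau\le1/4$. For $\tau\ge1/4$, it is at most $\tau\le4\tau^s$.

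By Lemma 2.2 and (3.7), the constants $\mathsf m_s(F_m)$, $m\in I_k$, are bounded. This contradicts Step 1. □

Combining Theorem 3.2(b) with Lemma 2.3, we obtain our answer to (P2).

**Corollary 3.3.** *Let $E$ be reflexive with $\operatorname{dens}E\ge\operatorname{non}(\mathcal M)$. Every nonempty closed convex subset of $E$ is a minimizer set if and only if $E$ has an equivalent 2-uniformly smooth norm.*

**Corollary 3.4.** *Let $E=L_p(\mu)$, $1<p<2$, have density at least $\operatorname{non}(\mathcal M)$, and let $0<\theta\le1$. Every nonempty closed convex subset of $E$ is the zero set of a monotone $\theta$-Hölder map $E\to E^*$ if and only if $\theta\le p-1$.*

*Proof.* The space $E$ is $s$-uniformly smooth for $1<s\le p$, and it fails type $s$ for $s>p$. Apply Lemma 2.3 and Theorem 3.2(a) with $s=1+\theta$. □

## 4. Theorems concerning small families of constraints

The complement of a closed convex set $W\ne E$ is covered by open half-spaces that miss $W$. This cover has a subcover of cardinality at most $\operatorname{dens}E$. Hence
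$$W=\{x\in E:\langle x,a_\alpha\rangle\le\beta_\alpha\ \ \forall\,\alpha\},\qquad\|a_\alpha\|=1, \tag{4.1}$$
with at most $\operatorname{dens}E$ constraints. The set $W=E$ is trivially a minimizer set, and we disregard it below.

**Lemma 4.1.** *Let $E$ be reflexive, let $1<r\le2$ and $1/r+1/r'=1$, and let $U:\ell_r(I)\to E^*$ be bounded and linear. If $W'\subset\ell_{r'}(I)$ is closed and convex and $W=(U^*)^{-1}(W')$ is nonempty, then $W$ is a minimizer set. This applies to a nonempty set (4.1) if every $a_\alpha$ lies in the range of $U$.*

*Proof.* Since $\ell_{r'}(I)$ is 2-uniformly smooth, Lemma 2.3 allows us to take $f(x)=\operatorname{dist}(U^*x,W')^2$. If $a_\alpha=Uu_\alpha$, put $W'=\{v:\langle v,u_\alpha\rangle\le\beta_\alpha\ \forall\alpha\}$. □

We first record two cases that follow from known arguments.

**Proposition 4.2.** *A nonempty closed convex set $W\subset E$ is a minimizer set if* (a) *$E$ is separable, or* (b) *$E$ is uniformly smooth and $W$ is bounded.*

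*Proof.* (a) Following [4], index (4.1) by $\mathbb N$ and take $f(x)=\sum_n2^{-n}\max\{\langle x,a_n\rangle-\beta_n,0\}^2$.

(b) The dual $E^*$ is uniformly convex. Let $r$ be as in Lemma 2.5. We recall why each closed subspace $X\subset E^*$ admits an operator $\ell_r(I)\to X$ with dense range (compare [15]). This is clear for separable $X$. Otherwise, apply Lemma 2.4(b) to $X$. By induction on the density, each block $(P_{\xi+1}-P_\xi)X$ admits such an operator of norm at most one. Their sum is bounded by (2.2) and has dense range.

Let $U$ be such an operator for $X=E^*$. Then $U^*$ is injective, and $U^*(W)$ is convex and weakly compact. Apply Lemma 4.1 with $W'=U^*(W)$. □

We now treat $\aleph_1$ constraints, with no boundedness assumption.

**Theorem 4.3.** *Assume $\mathrm{PFA}(\aleph_1)$. Let $E$ be uniformly smooth with $\operatorname{dens}E=\aleph_1$. Then there is $r\in(1,2]$ such that every family $(a_\alpha)_{\alpha<\omega_1}$ in $E^*$ lies in the range of a bounded linear operator $\ell_r(I)\to E^*$, for some set $I$. Consequently, every nonempty closed convex subset of $E$ is a minimizer set.*

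*Proof.* Put $X=E^*$. Take $(P_\xi)_{\xi\le\omega_1}$, $r$, and $K$ from Lemmas 2.4 and 2.5. We may assume that all $a_\alpha$ are nonzero. By continuity at $\omega_1$, there are $\lambda_\alpha<\omega_1$ such that $P_\xi a_\alpha=a_\alpha$ for $\xi\ge\lambda_\alpha$.

There are four steps. The first adapts Baumgartner's method of adding a closed unbounded set by finite conditions [7]. The third adapts the amoeba forcing of Martin and Solovay [19].

**Step 1:** *A proper partial order.*

For a finite set $t\subset\omega_1$, list $t\cup\{0,\omega_1\}$ as $\xi_0<\dots<\xi_l$, and put
$$V_\alpha(t)=\sum_{i=1}^l\|P_{\xi_i}a_\alpha-P_{\xi_{i-1}}a_\alpha\|^{1/2}.$$
Enlarging $t$ does not decrease $V_\alpha(t)$. Adding ordinals that are at least $\lambda_\alpha$ leaves it unchanged.

Let $\mathbb P$ consist of the pairs $(t,b)$ such that $t\subset\omega_1$ is finite, $b$ is a finite partial function from $\omega_1$ to $\mathbb N$, and
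$$V_\alpha(t)<b(\alpha)\qquad\text{for }\alpha\in\operatorname{dom}b.$$
A condition is extended by enlarging $t$ and extending $b$. Clearly $|\mathbb P|=\aleph_1$.

Let $\mathcal N\prec H(\chi)$ be countable and contain all these data. Put $\delta=\mathcal N\cap\omega_1$, so that $\lambda_\alpha<\delta$ for $\alpha<\delta$. If $(t_0,b_0)\in\mathbb P\cap\mathcal N$, then $\pi=(t_0\cup\{\delta\},b_0)$ is therefore a condition.

Let $\mathcal D\in\mathcal N$ be dense, and let $(t,b)$ extend $\pi$. Extending further, assume that $(t,b)\in\mathcal D$. Put $n=|t|$, and choose $\eta>0$ with
$$V_\alpha(t)+(n+1)\sqrt{2\eta}<b(\alpha),\qquad\alpha\in\operatorname{dom}b. \tag{4.2}$$
Since $\delta$ is a limit ordinal, there is $0<\gamma<\delta$ such that $t\cap\delta\subset\gamma$ and
$$\|P_\xi a_\alpha-P_\delta a_\alpha\|\le\eta,\qquad\gamma\le\xi\le\delta,\ \alpha\in\operatorname{dom}b. \tag{4.3}$$
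By elementarity, there is $(t',b')\in\mathcal D\cap\mathcal N$ with
$$|t'|=n,\qquad t'\cap\gamma=t\cap\delta,\qquad b'\supset b|_\delta .$$
Indeed, the parameters in these requirements belong to $\mathcal N$, and $(t,b)$ satisfies them.

We check that $(t\cup t',b\cup b')$ is a condition. As $\operatorname{dom}b'\subset\delta$, the union $b\cup b'$ is a function. If $\alpha\in\operatorname{dom}b'$, then $V_\alpha(t\cup t')=V_\alpha(t')$, because all points of $t\setminus t'$ are at least $\delta>\lambda_\alpha$.

Now let $\alpha\in\operatorname{dom}b$. Passing from $t$ to $t\cup t'$ inserts at most $n$ points of $[\gamma,\delta)$ immediately before the point $\delta\in t$. By (4.3), this increases $V_\alpha$ by at most $(n+1)\sqrt{2\eta}$, which (4.2) allows. Hence $\mathbb P$ is proper.

**Step 2:** *There is a closed unbounded set $\{\delta_\xi:\xi<\omega_1\}$, listed increasingly with $\delta_0=0$, such that the projections $R_\xi=P_{\delta_{\xi+1}}-P_{\delta_\xi}$ satisfy*
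$$\sum_\xi\|R_\xi a_\alpha\|^{1/2}<\infty\quad\text{and}\quad a_\alpha=\sum_\xi R_\xi a_\alpha\qquad(\alpha<\omega_1). \tag{4.4}$$

For each $\alpha$, the conditions with $\alpha\in\operatorname{dom}b$ and $t\not\subset\alpha$ are dense. To reach one, assign a large value to $b(\alpha)$ if necessary, and then add a sufficiently large ordinal to $t$.

Take a filter meeting these dense sets, and let $S$ be the union of its first coordinates. Then $S$ is unbounded, and each $V_\alpha$ is bounded on the finite subsets of $S$. By continuity of $\xi\mapsto P_\xi a_\alpha$, the same bound holds on the finite subsets of the closure of $S\cup\{0\}$ in $\omega_1$. Enumerating this closure gives the first part of (4.4).

Transfinite induction and continuity give $P_{\delta_\zeta}a_\alpha=\sum_{\xi<\zeta}R_\xi a_\alpha$. This proves the second part.

**Step 3:** *Selecting vectors in the blocks.*

Let $Q_\xi$ be a countable dense subset of $R_\xi X\setminus\{0\}$. These sets are pairwise disjoint; call their union $Q$. By successive approximation, each nonzero $u\in R_\xi X$ is the sum of a series with terms $v_j\in Q_\xi$ and $\sum_j\|v_j\|^{1/2}\le2\|u\|^{1/2}$. In view of (4.4), we may write
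$$a_\alpha=\sum_{j=1}^\infty v_{\alpha,j},\qquad v_{\alpha,j}\in Q,\qquad\sum_j\|v_{\alpha,j}\|^{1/2}<\infty. \tag{4.5}$$
For $Z\subset Q$, put $\mu(Z)=\sum_{v\in Z}\|v\|^{1/2}$. We claim that there is $Z\subset Q$ such that

(i) $\mu(Z\cap Q_\xi)\le1$ for every $\xi$;

(ii) for every $\alpha$, we have $v_{\alpha,j}\in Z$ for all large $j$.

For a finite partial function $b$ from $\omega_1$ to $\mathbb N$, put
$$Z_b=\{v_{\alpha,j}:\alpha\in\operatorname{dom}b,\ j\ge b(\alpha)\},\qquad m(b)=\sup_\xi\mu(Z_b\cap Q_\xi).$$
Let $\mathbb Q=\{b:m(b)<1\}$, ordered by extension. By (4.5), the conditions whose domain contains a given $\alpha$ are dense.

To verify the countable chain condition, consider uncountably many conditions. We may assume that they all satisfy $m(b)<1-\eta$ for one $\eta>0$. Choose finite sets $Y_b\subset Z_b$ with $\mu(Z_b\setminus Y_b)<\eta$. By the $\Delta$-system lemma and the countability of each $Q_\xi$, there is an uncountable subfamily with these properties:

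* any two of the functions $b$ agree on their common domain;
* the finite sets $\{\xi:Y_b\cap Q_\xi\ne\emptyset\}$ form a $\Delta$-system;
* for $\xi$ in its root, $Y_b\cap Q_\xi$ does not depend on $b$.

Take two members $b,b'$ of this subfamily. For every $\xi$, one of $Y_b\cap Q_\xi$ and $Y_{b'}\cap Q_\xi$ contains the other. Hence
$$m(b\cup b')\le\max\{m(b),m(b')\}+\eta<1,$$
so $b$ and $b'$ are compatible.

Thus $\mathrm{PFA}(\aleph_1)$ applies to $\mathbb Q$. The union of the sets $Z_b$, over a filter meeting the dense sets above, satisfies (i) and (ii).

**Step 4:** *The operator.*

Put $w(v)=\|v\|^{-1/2}$ for $v\in Z$. By (i), we can extend $w$ to a strictly positive function on $Q$ with $\sum_{v\in Q_\xi}w(v)\|v\|\le2$ for each $\xi$. For finitely supported $u\in\ell_r(Q)$, define
$$Uu=\sum_{v\in Q}u(v)w(v)v .$$
Then $\|R_\xi Uu\|\le2\|u|_{Q_\xi}\|_r$, and (2.2) gives $\|Uu\|\le2K\|u\|_r$. So $U$ extends to $\ell_r(Q)$.

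Let $e_v$ be the unit vectors of $\ell_r(Q)$. By (ii) and (4.5), the series $\sum_jw(v_{\alpha,j})^{-1}e_{v_{\alpha,j}}$ converges absolutely, and $U$ maps its sum to $a_\alpha$. The last assertion of the theorem follows from (4.1) and Lemma 4.1. □

## 5. Applications

### 5.1. Removing the fixed point constraint

Say that *fixed point constraints are removable in $E$* if (P1) has a positive answer for all $C$, $A$, and $T$ satisfying (H).

**Theorem 5.1.** *Let $E$ be 2-uniformly convex and uniformly smooth.*

(a) *Problem (P1) has a positive answer if $E$ is separable or $F(T)\cap VI(C,A)$ is bounded.*

(b) *If $\operatorname{dens}E\ge\operatorname{non}(\mathcal M)$, then fixed point constraints are removable in $E$ if and only if $E$ is isomorphic to a Hilbert space.*

(c) *If $\mathrm{PFA}(\aleph_1)$ holds and $\operatorname{dens}E=\aleph_1$, then fixed point constraints are removable in $E$.*

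*Proof.* The set $F(T)$ is closed and convex [20]. So is $VI(C,A)$, which by Minty's lemma equals $\{u\in C:\langle v-u,Av\rangle\ge0\ \forall v\in C\}$. Thus $W$ is closed and convex. If $W=\arg\min f$ is a minimizer set, then, since $W\subset C$,
$$VI(C,\nabla f|_C)=\arg\min_Cf=W.$$
Hence (a), (c), and the sufficiency in (b) follow from Proposition 4.2, Theorem 4.3, and Lemma 2.3, respectively.

For the necessity in (b), let $W\subset E$ be any nonempty closed convex set. Take $C=E$, $A=0$, and $T=\Pi_W$, the generalized projection of Alber [2]. This is a retraction onto $W$ with $\phi(u,\Pi_Wx)\le\phi(u,x)$ for $u\in W$. Since $W$ is weakly closed, $\Pi_W$ is relatively nonexpansive.

Removability therefore gives a monotone Lipschitz map $B$ with $B^{-1}0=VI(E,B)=W$. As $W$ was arbitrary, $E$ has type 2 by Theorem 3.2(a). Being 2-uniformly convex, $E$ also has cotype 2 [23]. By Kwapień's theorem [17], a space of type 2 and cotype 2 is isomorphic to a Hilbert space. □

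**Corollary 5.2.** *Let $E$ be 2-uniformly convex, uniformly smooth, and not isomorphic to a Hilbert space.*

(a) *Under the continuum hypothesis, fixed point constraints are removable in $E$ if and only if $E$ is separable.*

(b) *Under $\mathrm{PFA}(\aleph_1)$ and $\mathfrak c=\aleph_2$, they are removable if and only if $\operatorname{dens}E\le\aleph_1$.*

*In particular, if ZFC is consistent, it does not decide whether fixed point constraints are removable in $\ell_p(\omega_1)$, $1<p<2$.*

*Proof.* Apply Theorem 5.1 and the inequality $\operatorname{non}(\mathcal M)\le\mathfrak c$. □

### 5.2. Zeros of inverse strongly monotone maps and minimizers of convex functionals

Fix $1<p<2$, and put $q=p/(p-1)$ and $K_q=(1-2^{-1/q})^{-1}$.

For an infinite set $\Lambda$ and $N=2^n$, let $\mathcal T$ be the tree of strings of elements of $\Lambda$ with lengths $1,\dots,N$. For $u\in\Lambda^N$, let $\mathbf 1_u$ be the indicator function of the set of its $N$ nonempty initial segments. Let $\Phi$ be the closed convex hull in $\ell_2(\mathcal T)$ of $0$ and all the $\mathbf 1_u$.

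**Lemma 5.3.** *There is a Lipschitz map $M:\ell_2(\mathcal T)\to\ell_2(\mathcal T)$ with $M0=0$ such that, for $\beta,\beta'\in\Phi$,*
$$0\le\langle M\beta,\beta'\rangle\le K_q,\qquad\langle M\beta-M\beta',\beta-\beta'\rangle\ge\frac{N^{-2/q}}{2K_q}\|\beta-\beta'\|_q^2 .$$

*Proof.* Let $(S_m\beta)(v)$ be the $\ell_2$ norm of $\beta$ on the set of strings that extend $v$ by exactly $m$ terms. It is zero if there are none. Put
$$M\beta=\sum_{i=0}^n2^{-i}\,2^{(i-n)/q}\,(\beta-S_{2^i}\beta).$$
We have $|S_m\beta-S_m\beta'|\le S_m(\beta-\beta')$ pointwise and $\|S_m\beta\|_2\le\|\beta\|_2$. So $M$ is Lipschitz.

Each $\beta\in\Phi$ takes values in $[0,1]$, and $\beta(v)$ is at least the sum of $\beta$ over the extensions of $v$ by $m$ terms. Hence $\beta-S_m\beta\ge0$. Let $v_1,\dots,v_N$ be the initial segments of $u\in\Lambda^N$, and read $\beta(v_j)$ as $0$ for $j>N$. Then
$$0\le\langle\beta-S_m\beta,\mathbf 1_u\rangle\le\sum_{j=1}^N\big(\beta(v_j)-\beta(v_{j+m})\big)\le m .$$
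These bounds pass from the $\mathbf 1_u$ to all $\beta'\in\Phi$. The first assertion follows, since $\sum_{i\le n}2^{(i-n)/q}\le K_q$.

For the second, let $d_j$ be the $\ell_2$ norm of $\beta-\beta'$ on the strings of length $j$, with $d_j=0$ for $j\in\mathbb Z\setminus[1,N]$. Let $(\tau_md)_j=d_{j+m}$. The Cauchy–Schwarz inequality on each level gives
$$\big\langle(\beta-S_m\beta)-(\beta'-S_m\beta'),\beta-\beta'\big\rangle\ge\sum_j(d_j^2-d_jd_{j+m})=\tfrac12\|d-\tau_md\|_2^2 .$$
With $\epsilon_i=\|d-\tau_{2^i}d\|_2$, we obtain
$$\langle M\beta-M\beta',\beta-\beta'\rangle\ge\tfrac12\sum_{i=0}^n2^{-i}\,2^{(i-n)/q}\epsilon_i^2. \tag{5.1}$$

It remains to apply a discrete Sobolev inequality, whose short proof we include. The averages $A_i=2^{-i}\sum_{0\le l<2^i}\tau_l$ satisfy
$$d=A_nd+\tfrac12\sum_{i<n}A_i(d-\tau_{2^i}d).$$
From $\|A_ig\|_2\le\|g\|_2$ and $\|A_ig\|_\infty\le2^{-i/2}\|g\|_2$, we get $\|A_ig\|_q\le2^{i/q-i/2}\|g\|_2$. Also $\|d\|_2\le\epsilon_n$, because $d$ and $\tau_Nd$ have disjoint supports. Therefore
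$$N^{-1/q}\|d\|_q\le\sum_{i=0}^n2^{(i-n)/q}\,2^{-i/2}\epsilon_i\le\Big(K_q\sum_{i=0}^n2^{-i}\,2^{(i-n)/q}\epsilon_i^2\Big)^{1/2}.$$
Since $q>2$, we have $\|\beta-\beta'\|_q\le\|d\|_q$. Comparison with (5.1) finishes the proof. □

**Theorem 5.4.** *Let $1<p<2$, $\kappa\ge\min\{\aleph_2,\operatorname{non}(\mathcal M)\}$, and $E=\ell_p(\kappa)$. There is an inverse strongly monotone map $B:E\to E^*$ such that $B^{-1}0$ has nonempty interior and is not a minimizer set.*

*Proof.* Choose powers of two $N_k$ such that $4^kN_k^{1-2/p}\to0$.

Given $Z\subset\Lambda^N$, define *$Z$-good* strings by downward induction on length. A string of length $N$ is good if it belongs to $Z$. A shorter string is good if infinitely many of its extensions by one term are good. Call $Z$ *full* if the empty string is good.

**Step 1:** *There are an infinite set $\Lambda$ and a set $\Gamma\subset\prod_k\Lambda^{N_k}$, both of cardinality at most $\kappa$, with the following property. Whenever $\Gamma=\bigcup_{n\in\mathbb N}\Gamma_n$, there is $n$ such that $Z_{n,k}:=\{\sigma(k):\sigma\in\Gamma_n\}$ is full for all large $k$.*

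If $\kappa\ge\operatorname{non}(\mathcal M)$, take $\Lambda=\mathbb N$ and use Lemma 2.7.

Otherwise $\kappa\ge\aleph_2$, and we take $\Lambda=\omega_2$. Cut the increasing enumeration of each set in Lemma 2.8 into consecutive strings of lengths $N_1,N_2,\dots$. Let $\Gamma$ be the set of the resulting sequences of strings.

Suppose that $\Gamma=\bigcup_n\Gamma_n$. If a string $u$ of length less than $N_k$ is not $Z_{n,k}$-good, only finitely many ordinals $\xi$ make $u^\frown\xi$ good. Choose an upper bound $\psi(n,k,u)<\omega_2$ for them. Let $D$ be the set of $\gamma<\omega_2$ such that $\psi(n,k,u)<\gamma$ whenever this value is defined and all terms of $u$ are less than $\gamma$. Since $\omega_2$ is regular, $D$ is closed and unbounded.

By Lemma 2.8, some $\sigma\in\Gamma$ has all its ordinals in $D$. Choose $n$ with $\sigma\in\Gamma_n$. For any $k$, the string $\sigma(k)=(\xi_1,\dots,\xi_{N_k})$ is $Z_{n,k}$-good. If $(\xi_1,\dots,\xi_{j+1})$ were good and $u=(\xi_1,\dots,\xi_j)$ were not, we would have
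$$\xi_{j+1}\le\psi(n,k,u)<\xi_{j+1}.$$
So all initial segments of $\sigma(k)$ are good, including the empty one. Thus $Z_{n,k}$ is full.

**Step 2:** *A closed convex set that is not a minimizer set.*

Let $\mathcal T_k$, $\Phi_k$, and $M_k$ be the objects of Lemma 5.3 for $N=N_k$. Regard $\Gamma,\mathcal T_1,\mathcal T_2,\dots$ as disjoint subsets of $\kappa$. Write $e_i$ for the unit vectors of both $\ell_p(\kappa)$ and $E^*=\ell_q(\kappa)$. Put
$$a_\sigma=e_\sigma+\sum_{k=1}^\infty2^{-k}N_k^{-1/q}\,\mathbf 1_{\sigma(k)},$$
where $\mathbf 1_{\sigma(k)}$ is supported in $\mathcal T_k$. Then $(e_\sigma,a_\sigma)$ is biorthogonal and $\|a_\sigma\|_q\le2$. Define $W$ by (3.1).

Suppose that $W=\arg\min f$, where $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\min f=0$. The vector $2^kN_k^{-1/p}\mathbf 1_{\sigma(k)}$ satisfies (3.2). With $h_k=12\cdot2^kN_k^{-1/p}$ and $\Gamma_n=\{\sigma:c_\sigma\ge1/n\}$, Lemma 3.1 gives
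$$f(h_k\mathbf 1_u)\ge\frac1n,\qquad u\in Z_{n,k}. \tag{5.2}$$

Fix $n$ as in Step 1, and let $k$ be large. We descend through good strings, adding one coordinate at a time, in the manner of Kurzweil [16]. Start with the empty string and $y=0$. At each stage, the current string has infinitely many good extensions $v$ by one term. Since $\nabla f(y)\in\ell_q(\kappa)$, one of them satisfies $|\langle e_v,\nabla f(y)\rangle|\le h_k$. Then
$$f(y+h_ke_v)\le f(y)+(1+L)h_k^2 ,$$
and we continue from $v$ and $y+h_ke_v$. After $N_k$ stages we reach $u\in Z_{n,k}$ with
$$f(h_k\mathbf 1_u)\le144(1+L)\,4^kN_k^{1-2/p}.$$
For large $k$, this contradicts (5.2).

**Step 3:** *$W$ is the zero set of an inverse strongly monotone map.*

Let $\mathcal K\subset E^*$ be the closed convex hull of $0$ and all the $a_\sigma$, with the weak topology. It is compact. For $a\in\mathcal K$, put
$$a^0=a|_\Gamma,\qquad a^k=2^kN_k^{1/q}\,a|_{\mathcal T_k}\quad(k\ge1).$$
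The unit ball of $\ell_2(\Gamma)$ and the sets $\Phi_k$ are convex and weakly compact, and on them the weak and pointwise topologies agree. Hence $\|a^0\|_2\le1$ and $a^k\in\Phi_k$, and the maps $a\mapsto a^k$, $k\ge0$, are weakly continuous into the corresponding $\ell_2$ spaces. Define
$$\Theta(a,b)=\langle a^0,b^0-a^0\rangle+\sum_{k=1}^\infty4^{-k}\langle M_ka^k,b^k-a^k\rangle,\qquad a,b\in\mathcal K .$$
By the first estimate of Lemma 5.3, the series converges uniformly. Thus $\Theta(a,\cdot)$ is affine and continuous, $\Theta(\cdot,b)$ is continuous on segments, and $\Theta(0,\cdot)=0$. By the second estimate, and because $q>2$,
$$-\Theta(a,b)-\Theta(b,a)\ge\|a^0-b^0\|_2^2+\frac1{2K_q}\sum_{k=1}^\infty\|(a-b)|_{\mathcal T_k}\|_q^2\ge\frac{\|a-b\|_q^2}{2K_q}. \tag{5.3}$$

Let $s_W(a)=\sup_{w\in W}\langle w,a\rangle$. On $\mathcal K$, this function is convex and lower semicontinuous, with values in $[0,1]$. For $x\in E$, put
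$$\Psi_x(a,b)=\Theta(a,b)+s_W(b)-s_W(a)-\langle x,b-a\rangle .$$
Lemma 2.6 provides $a\in\mathcal K$ with $\Psi_x(a,\cdot)\ge0$. Let $a'$ correspond in the same way to $x'$. Adding $\Psi_x(a,a')\ge0$ and $\Psi_{x'}(a',a)\ge0$, and using (5.3), we get
$$\langle x-x',a-a'\rangle\ge\frac1{2K_q}\|a-a'\|_q^2 .$$
So $a$ is determined by $x$, and $Bx:=a$ defines an inverse strongly monotone map.

Finally, $Bx=0$ if and only if $\langle x,b\rangle\le s_W(b)$ for all $b\in\mathcal K$. This holds for $x\in W$. Conversely, taking $b=a_\sigma$ gives $\langle x,a_\sigma\rangle\le1$ for every $\sigma$. Hence $B^{-1}0=W$. □
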